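# Probability Objectives over Long Horizons: Approximation Schemes for Multistage Stochastic Integer Programs with Few Accounts and Bounded Turnover

Claude

*Autonomous unpublished manuscript*

**Abstract**

We minimize the probability that a multistage stochastic mixed-integer program exceeds a cost threshold or violates a linking constraint. The data process may be arbitrarily dependent and is accessed by conditional sampling. The stages are linked through $k$ cumulative accounts. We compute online a policy that competes with every policy moving the accounts by at most $L$ in total: when granted a tolerance $\varepsilon L$ in the accounts, its excess probability is at most $\varepsilon$ above theirs. For fixed $k$ and $\varepsilon$, the number of sampled paths and of single-stage mixed-integer programs solved is polynomial in the horizon $T$. If only the final balances are constrained, $O(T)$ paths and $O(T^2)$ single-stage programs suffice. For nonnegative costs subject to $k$ budgets, the bound on the movement holds automatically. For optimal stopping with bounded rewards, the known effort $T^{O(1/\varepsilon)}$ drops to $O(T^2)$. The hidden constants depend on $k$ and $\varepsilon$ only, but they are very large.

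**Key Words.** Multistage stochastic programming, probability objective, mixed-integer optimization, approximation scheme, optimal stopping.

**AMS subject classifications.** 90C15, 90C11, 90C60, 60G40.

## 1 Introduction

A stochastic program with probability objective seeks nonanticipative decisions that make it as unlikely as possible for the total cost to exceed a threshold. The criterion is attributed to Bereanu [1]. Schultz [13] analysed it for two-stage mixed-integer programs, formulated the multistage model, and suggested extending scenario decomposition to that model.

Decomposition works on a scenario tree, whose size is exponential in the number $T$ of stages. Sampling the tree does not cure this, since the standard bounds are of order $\varepsilon^{-2T}$ even for convex problems [14, 15]. The basic question is therefore whether the multistage model can be solved, at least approximately, with effort polynomial in $T$.

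Such bounds are known in three situations.

- *Independent data.* Here dynamic programming applies. See [11, 19] for dual dynamic programming, the latter including integer variables, and [6, 12] for approximation schemes in stochastic combinatorial optimization.
- *Convex objectives.* For dependent data, gradient methods can be evaluated along the realized scenario only. This is done by Zhang and Jaillet [18], and by Cetin, Chen, Goldberg and Zhang [3] for packing problems with error $\varepsilon T$. The latter allow many resources and obtain integer decisions by rounding.
- *Few interventions.* Goldberg and Chen [7] solve optimal stopping for arbitrary processes with effort $\exp(O(\varepsilon^{-2}))\,T^{O(1/\varepsilon)}$. Chen [4] treats control problems with a limited number of action changes.

The model of [13] fits none of these. Its data are dependent, its objective is nonconvex even without integer variables, and it calls for a new decision in every stage.

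We give an approximation scheme for this model under three restrictions. The stages communicate through a fixed number of cumulative accounts. These accounts are granted a small tolerance. Finally, the policies we compete with have bounded turnover, that is, they move the accounts by a bounded total amount. The last restriction is automatic in budget problems with nonnegative costs. Nothing is assumed about the dependence or dimension of the data, or about the number of variables per stage. Constraints within a stage, including integrality, are met exactly. We know of no earlier bound polynomial in $T$ for probability objectives at this level of generality.

Two structural results carry the proofs. First, every policy of bounded turnover can be followed, scenario by scenario, by one that merely responds to a price vector and revises it $O(k/\varepsilon^2)$ times. The steering argument is that of Blackwell [2] and of Krasovskii and Subbotin [10]. Price controls are familiar from revenue management [16], and limited revision has been studied as a modeling constraint in [17].

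Second, if only final balances matter, almost all options can be discarded in advance. An option is kept only if one of a few simulated futures runs short of similar options. This resembles stopping at random intervention times [5], except that the clock is derived from the process itself. The decisions that remain are few enough for the sparse sampling of Kearns, Mansour and Ng [9].

Section 2 sets up the model and states the main theorem. Section 3 contains the two structural results. Section 4 derives the algorithms whose effort has a fixed exponent in $T$. Section 5 treats constraints in all stages and discusses the limits of the approach.

## 2 Modeling

Let $\xi=(\xi_1,\dots,\xi_T)$ be a stochastic process with values in standard Borel spaces, and write $\xi^t=(\xi_1,\dots,\xi_t)$. After observing $\xi^t$ we choose $x_t\in X_t(\xi^t)$. This is a nonempty compact set, of any dimension, described by linear inequalities and integer requirements. The decision contributes to $k$ *accounts*:

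$$y_t=B_t(\xi^t)x_t\in\mathbb R^k,\qquad z_t=y_1+\dots+y_t .$$

We write $Y_t=B_t(\xi^t)X_t(\xi^t)$ and identify a decision with its contribution. A *policy* $\pi$ chooses $y_t\in Y_t$ as a Borel function of $\xi^t$ and of a random seed independent of $\xi$.

The linking constraints read $z_t\in G_t(\xi^t)$, with polyhedra $G_t\subseteq\mathbb R^k$ having any number of facets. Typically one account records cost, and the threshold is one of the inequalities of $G_T$.

Let $|\cdot|$ be the maximum norm, in which distances are measured, and $\|\cdot\|$ the Euclidean norm. A scenario is *$\eta$-safe* under $\pi$ if $\operatorname{dist}(z_t,G_t)\le\eta$ for all $t$. Put

$$Q_\eta(\pi)=\mathbb P(\text{the scenario is not $\eta$-safe under }\pi).$$

The problem is

$$Q^*=\inf_\pi Q_0(\pi). \tag{1}$$

This is the multistage model of [13, Section 5] with two changes. Decisions enter the linking constraints only through $z_t$. Moreover, violating a linking constraint is not forbidden but counts as an excess.

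We assume $0\in Y_t$. This can always be arranged by fixing a default decision for each history, subtracting its contribution, and shifting the sets $G_t$. The *turnover* of a policy is $\sum_t|y_t|$. The *range* of the instance is $\sum_t\ell_t$, where $\ell_t=\max\{|y|:y\in Y_t\}$. Let

$$Q^*_L=\inf\{Q_0(\pi):\ \pi\text{ has turnover at most $L$ in every scenario}\}.$$

If every $0$-safe scenario has turnover at most $L$, then $Q_L^*=Q^*$. Indeed, a policy can switch to $y_t=0$ for good as soon as its next move would exceed the bound.

Effort is measured in two units. A *draw* is a sample of $(\xi_{t+1},\dots,\xi_T)$ from its conditional distribution given a specified $\xi^t$. A *step* is one of the following:

- an elementary arithmetic operation;
- the computation of a distance to some $G_t$;
- the solution of one mixed-integer linear program over some $X_t(\xi^t)$, with $O(k)$ additional inequalities and one additional variable.

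All data, and the answers of the solver, are Borel functions of their arguments. Policies are computed online, and the bounds below refer to the total effort over all $T$ stages of any scenario.

**Theorem 2.1** *Let $L>0$ and $0<\varepsilon<1$. There is a policy $\hat\pi$ with*

$$Q_{\varepsilon L}(\hat\pi)\le Q^*_L+\varepsilon \tag{2}$$

*that can be computed with the following effort.*

*(i) In general, $\exp\big((2k/\varepsilon)^{O(1)}\big)\,T^{O(k/\varepsilon^2)}$ draws and steps suffice.*

*(ii) If $G_t=\mathbb R^k$ for all $t<T$, then $CT$ draws and $CT^2$ steps suffice, where $C=\exp\big((2/\varepsilon)^{O(k^2)}\big)$.*

*(iii) If the range is at most $L$ in every scenario, then $\exp\big(O(k\varepsilon^{-2}\log(2k/\varepsilon))\big)$ draws and $T\exp\big(O(k^2\varepsilon^{-2}\log(2k/\varepsilon))\big)$ steps suffice.*

*The constants in the $O$-terms are absolute.*

The hypothesis in (iii) is much stronger than a bound on turnover. In optimal stopping, for example, the turnover is $1$ while the range is $T$. We prove (iii) first, reduce (ii) to it, and then obtain (i) from (ii).

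## 3 Structure

From now on we scale the accounts so that $L=1$, unless stated otherwise. We fix a *reference policy* $\pi^*$ with turnover at most $1$, and denote its moves and balances by $y_t^*$ and $z_t^*$. For the proof of (2) we may take $\pi^*$ nonrandomized, by fixing its seed.

### 3.1 Price Policies

Set

$$\delta=\frac{\varepsilon^2}{20k},\qquad n=\Big\lceil\frac5\delta\Big\rceil,\qquad \kappa=\frac{\varepsilon}{12kn}\le\delta .$$

Cover $[-1,1]^k$ by closed grid cubes of side $\kappa$. A *command* is a pair $(D,p)$ consisting of such a cube and a *price* $p\in\kappa\mathbb Z^k\cap[-1,1]^k$. The number $A$ of commands is at most $(2/\kappa+2)^{2k}$.

A *price policy* starts with the price $0$ and treats each stage in one of two ways.

- At a *revision* it issues a command $(D,p)$. It plays the point of $Y_t\cap D$ returned by the solver, or $0$ if there is none, and adopts the price $p$.
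- At a *routine stage* with current price $p$, it plays the solver's solution of

$$\max\{\,p^\top y-5k\delta|y|\ :\ y\in Y_t,\ |y|\le\delta\,\}. \tag{3}$$

Its decisions are thus determined by the scenario, the revision stages and the commands.

Put $e_t=z_t^*-z_t$ and $e_0=0$. We say that a price policy *follows* $\pi^*$ if at each revision it selects a cube $D\ni y_t^*$ and then a price nearest to the resulting $e_t$. Let $m_t$ be the sum of $|y_s|$ over the routine stages $s\le t$.

**Lemma 3.1** *Let a price policy follow $\pi^*$. Suppose that, in a given scenario and up to stage $t$,*

*(a) there are at most $n$ revisions,*

*(b) $|y_s^*|\le\delta$ at every routine stage,*

*(c) $\sum_s(|y_s|+|y_s^*|)\le3\delta$ over every run of consecutive routine stages.*

*Then $|e_t|\le\varepsilon$ and $m_t\le4$.*

**Proof:** Let $r_t$ be the number of revisions up to $t$. We show by induction that

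$$\|e_t\|^2+5k\delta\,m_t\ \le\ 15k\delta\sum_{s\le t}|y_s^*|+\frac{r_t\,\varepsilon^2}{4n}. \tag{4}$$

The right-hand side is at most $\varepsilon^2=20k\delta$, so (4) gives both assertions.

If $t$ is a revision, then $|y_t-y_t^*|\le\kappa$. Since $\|e_{t-1}\|\le\varepsilon$,

$$\|e_t\|^2-\|e_{t-1}\|^2\le2\varepsilon\sqrt k\,\kappa+k\kappa^2\le\frac{\varepsilon^2}{4n}.$$

Now let $t$ be routine, and let $s$ be the last revision before it, with $s=0$ if there is none. As $|e_s|\le\varepsilon<1$, the current price satisfies $|p-e_s|\le\kappa$. Put

$$d=e_t-e_s,\qquad m=\sum_{s<j\le t}|y_j|,\qquad m^*=\sum_{s<j\le t}|y_j^*|.$$

By (b), each $y_j^*$ in this run is feasible in (3). Optimality of $y_j$ therefore gives $p^\top d\le5k\delta(m^*-m)$. By (c), $|d|\le m+m^*\le3\delta$. Hence

$$\begin{aligned}\|e_t\|^2-\|e_s\|^2&\le2p^\top d+2k\kappa|d|+k|d|^2\\&\le10k\delta(m^*-m)+5k\delta(m+m^*)\\&=15k\delta\,m^*-5k\delta\,m .\end{aligned}$$

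Together with (4) at stage $s$, this proves (4) at stage $t$. □

**Proposition 3.2** *There is a price policy with at most $n=\lceil100k/\varepsilon^2\rceil$ revisions such that $|z_t-z_t^*|\le\varepsilon$ for all $t$ and all scenarios.*

**Proof:** Follow $\pi^*$. Revise at stage $t$ if $|y_t^*|>\delta$, or if the current run of routine stages, up to $t-1$, has $\sum_s(|y_s|+|y_s^*|)\ge\delta$. This rule is nonanticipative and ensures (b) and (c).

Suppose an $(n+1)$-st revision is called for at stage $t$. Lemma 3.1 applies up to $t-1$ and gives $m_{t-1}\le4$. Charge each revision either to its own reference move or to the preceding run. These charges are disjoint, and each is at least $\delta$. Thus $(n+1)\delta\le1+4$, contrary to the choice of $n$. So (a) holds throughout, and Lemma 3.1 completes the proof. □

Note that no convexity of $Y_t$ was used.

### 3.2 Thinning

The revision stages in Proposition 3.2 depend on the unknown $\pi^*$. We now construct a subinstance of bounded expected range, independent of $\pi^*$, in which the final balance of $\pi^*$ can still be approximated.

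First we group moves into finitely many *types*. Let

$$\gamma=\frac1{\lceil40/\varepsilon\rceil},\qquad N_0=2k\,(2/\gamma)^{k-1},\qquad\rho=\frac{\varepsilon}{8N_0}.$$

A type $a$ consists of a polytope $P_a$, a vector $v_a$ with $|v_a|=1$, and a weight function $w_a$ on $P_a$.

- *Small types.* Divide the facets of $[-1,1]^k$ into $N_0$ cubes $F$ of dimension $k-1$ and side $\gamma$. For each $F$ take $P_a=\{\theta f:0\le\theta\le\rho,\ f\in F\}$, any $v_a\in F$, and $w_a(y)=|y|$. This weight is linear on $P_a$.
- *Large types.* Take as $P_a$ each closed cube of the grid $\gamma\rho\,\mathbb Z^k$ that meets $[-1,1]^k$ and is not contained in $[-\rho,\rho]^k$. Write a point of least norm in $P_a$ as $r_av_a$, so that $\rho\le r_a\le1$. Let $w_a\equiv r_a$.

The $N=(2/\varepsilon)^{O(k^2)}$ polytopes cover $[-1,1]^k$. For $y\in P_a$ we have

$$w_a(y)\le\min\{|y|,1\},\qquad|y-w_a(y)v_a|\le\gamma\,w_a(y),\qquad|y|\le2w_a(y). \tag{5}$$

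The *capacity* of type $a$ at stage $t$, and its remaining capacity, are

$$c_{t,a}=\max\{w_a(y):y\in Y_t\cap P_a\},\qquad R_{t,a}=\sum_{s>t}c_{s,a}.$$

Here $c_{t,a}=0$ if the intersection is empty. Put $\Theta=8/\gamma$ and $\lambda=\lceil48/\varepsilon^2\rceil$.

At each stage $t$, make $\lambda$ fresh draws given $\xi^t$. Declare type $a$ *open* at $t$ if $R_{t,a}<\Theta$ in at least one of the simulated futures, and *closed* otherwise. Let $I_{t,a}$ be the indicator of being open. Appending these indicators to $\xi_t$ defines the *enlarged process*. Put

$$Y_t'=\{0\}\cup\bigcup_{a\text{ open at }t}(Y_t\cap P_a),\qquad O_{t,a}=\sum_{s>t}c_{s,a}I_{s,a}.$$

The next lemma says that the expected open capacity is bounded, and yet a closed option is very likely to be followed by many open ones.

**Lemma 3.3** *For every type $a$ and every stage $t$,*

*(i) $\mathbb E\sum_sc_{s,a}I_{s,a}\le\lambda(\Theta+1)$,*

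*(ii) $\mathbb P\big(I_{t,a}=0,\ O_{t,a}<\Theta/2\ \big|\ \xi^t\big)\le3/\lambda$.*

**Proof:** We drop the index $a$. Let $q_s=\mathbb P(R_s<\Theta\mid\xi^s)$ and $o_s=1-(1-q_s)^\lambda$. Given $\xi^s$ and the earlier indicators, $I_s$ and $R_s$ are independent, and $I_s=1$ with probability $o_s$. We have

$$o_s\le\lambda q_s,\qquad\lambda q_s(1-o_s)\le o_s. \tag{6}$$

The second inequality holds because $o_s\ge\lambda q_s(1-q_s)^{\lambda-1}$.

The stages with $R_s<\Theta$ form a final segment $\mathcal S$ of $\{1,\dots,T\}$. Its total capacity is less than $\Theta+1$, since $c_s\le1$. Therefore

$$\mathbb E\sum_sc_sI_s\le\lambda\,\mathbb E\sum_sc_sq_s=\lambda\,\mathbb E\sum_{s\in\mathcal S}c_s\le\lambda(\Theta+1),$$

which is (i).

For (ii), condition on $\xi^t$ throughout. By (6), the event $\{I_t=0,\ R_t<\Theta\}$ has probability $q_t(1-o_t)\le1/\lambda$. It remains to bound the probability of

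$$\mathcal E=\{R_t\ge\Theta,\ O_t<\Theta/2\}.$$

Let $\sigma$ be the first stage with $\sum_{t<s\le\sigma}c_sI_s\ge\Theta/2$, and $\sigma=T$ if there is none. Define

$$K=\sum_{t<s\le\sigma}c_s(1-I_s)\mathbf 1\{R_s<\Theta\}.$$

The event $\{s\le\sigma\}$ is determined before stage $s$. Hence (6) yields

$$\mathbb EK=\mathbb E\sum_{t<s\le\sigma}c_sq_s(1-o_s)\le\frac1\lambda\,\mathbb E\sum_{t<s\le\sigma}c_so_s=\frac1\lambda\,\mathbb E\sum_{t<s\le\sigma}c_sI_s\le\frac{\Theta/2+1}\lambda\le\frac\Theta\lambda .$$

On $\mathcal E$ we have $\sigma=T$. Moreover, $\mathcal S$ lies after $t$ and has capacity at least $\Theta$, of which less than $\Theta/2$ is open. So $K>\Theta/2$ on $\mathcal E$, and Markov's inequality gives $\mathbb P(\mathcal E)\le2/\lambda$. □

**Proposition 3.4** *The instance with the sets $Y_t'$ has expected range at most $2N\lambda(\Theta+1)$. It admits a policy, nonanticipative for the enlarged process, with*

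$$\mathbb P\big(|z_T-z_T^*|>\varepsilon/2\big)\le\varepsilon/4 .$$

**Proof:** By (5), every $y\in Y_t'$ satisfies $|y|\le2\sum_ac_{t,a}I_{t,a}$. The first assertion thus follows from Lemma 3.3(i).

Assign to $y_t^*$, by a fixed rule, a type $a_t$ with $y_t^*\in P_{a_t}$. Let $w_t^*=w_{a_t}(y_t^*)$, so that $\sum_tw_t^*\le1$.

Our policy keeps a *debt* $b_a$ for each type, initially $0$. At stage $t$, the *candidates* are the open types with $b_a>0$ and $c_{t,a}>0$. The policy applies the first applicable rule:

1. *Repay.* If a candidate $a$ of largest capacity satisfies $\gamma c_{t,a}\ge|y_t^*|$, play a point of $Y_t\cap P_a$ of weight $c_{t,a}$. Subtract $c_{t,a}$ from $b_a$.
2. *Copy.* If $a_t$ is open, play $y_t^*$.
3. *Defer.* Play $0$ and add $w_t^*$ to $b_{a_t}$.

All these moves lie in $Y_t'$. The debt of a large type is always a nonnegative integer multiple of $r_a$, and the debt of a small type stays above $-\rho$. Hence the total weight repaid is at most $1+N_0\rho\le2$.

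Now compare $z_T^*-z_T$ with $\sum_ab_av_a$, taken at the end of the horizon. By (5), replacing the deferred moves by their weighted type vectors causes an error of at most $\gamma$. Doing the same for the repaying moves causes at most $2\gamma$. The reference moves skipped under Rule 1 have total norm at most $2\gamma$. Therefore

$$|z_T^*-z_T|\le5\gamma+N_0\rho+\sum_ab_a^+\le\frac\varepsilon4+\sum_ab_a^+ . \tag{7}$$

Call stage $t$ *bad* if $a_t$ is closed at $t$ and $O_{t,a_t}<\Theta/2$. We claim that the final debt $b_a$ is at most the sum of $w_t^*$ over the bad stages with $a_t=a$.

This is clear if every deferral of type $a$ occurs at a bad stage. Otherwise, let $t_0$ be the last deferral of type $a$ at a stage that is not bad. Then $O_{t_0,a}\ge\Theta/2=4/\gamma$.

Suppose $b_a$ stays positive from the end of stage $t_0$ onwards. Then $a$ is a candidate at every later stage $s$ at which it is open with $c_{s,a}>0$. At such a stage, either a weight of at least $c_{s,a}$ is repaid, or $|y_s^*|>\gamma c_{s,a}$. Summing gives $O_{t_0,a}\le2+1/\gamma<4/\gamma$, a contradiction. So $b_a\le0$ at the end of some stage $s\ge t_0$. All later deferrals of type $a$ occur at bad stages, which proves the claim.

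Since $a_t$ and $w_t^*$ are functions of $\xi^t$, Lemma 3.3(ii) gives

$$\mathbb E\sum_ab_a^+\le\mathbb E\sum_{t\text{ bad}}w_t^*\le\frac3\lambda\le\frac{\varepsilon^2}{16}.$$

Markov's inequality and (7) finish the proof. □

## 4 Algorithms

### 4.1 Bounded Range

Assume that the range is at most $1$ in every scenario. Put $\Lambda_t=\ell_1+\dots+\ell_t$ and $\Lambda_0=0$. Call $t$ an *epoch* if $\lfloor\Lambda_t/\delta\rfloor>\lfloor\Lambda_{t-1}/\delta\rfloor$. The epochs are stopping times that do not depend on any decision, and there are at most $1/\delta\le n$ of them.

Let $H_i$ be the history up to the $i$-th epoch, with $H_0$ empty. If there are fewer than $i$ epochs, let $H_i=\xi^T$ and ignore the $i$-th command.

For commands $\alpha_1,\dots,\alpha_n$, consider the price policy that issues them at the epochs and revises nowhere else. Let $U(\alpha_1,\dots,\alpha_n;\xi)$ be the indicator that the scenario is $\varepsilon$-safe under this policy. Define

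$$\begin{aligned}V_n(\alpha_1,\dots,\alpha_n;H_n)&=\mathbb E\big[U(\alpha_1,\dots,\alpha_n;\xi)\mid H_n\big],\\V_i(\alpha_1,\dots,\alpha_i;H_i)&=\mathbb E\big[\max_\alpha V_{i+1}(\alpha_1,\dots,\alpha_i,\alpha;H_{i+1})\mid H_i\big],\quad 0\le i<n.\end{aligned} \tag{8}$$

Then $V_0$ is the largest probability of $\varepsilon$-safety attainable by choosing these commands nonanticipatively.

Every run of stages without an epoch has $\sum_s\ell_s<\delta$. So the price policy that follows $\pi^*$ and revises at the epochs satisfies (a)–(c) of Lemma 3.1. It is $\varepsilon$-safe whenever $\pi^*$ is $0$-safe, whence

$$V_0\ge1-Q_0(\pi^*). \tag{9}$$

We evaluate (8) by sparse sampling [9]. Let $M=\lceil2n^4\varepsilon^{-2}\log(2A^n)\rceil$. To compute an estimate $\hat V_i(\,\cdot\,;H_i)$, make $M$ draws given $H_i$. If $i=n$, average $U$ over them. If $i<n$, cut each draw at its next epoch, compute $\hat V_{i+1}$ there recursively, and average $\max_\alpha\hat V_{i+1}$. The same draws serve all command lists.

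**Algorithm 4.1**

Step 1 *(Initialization):* Set $t=0$, $i=0$ and $p=0$.

Step 2 *(Observation):* If $t=T$, stop. Otherwise increase $t$, observe $\xi_t$ and compute $\ell_t$.

Step 3 *(Routine stage):* If $t$ is not an epoch, play the solution of (3) and go to Step 2.

Step 4 *(Revision):* Increase $i$ and compute $\hat V_i(\,\cdot\,;H_i)$ with fresh draws. Issue a command $\hat\alpha_i$ maximizing $\hat V_i(\hat\alpha_1,\dots,\hat\alpha_{i-1},\,\cdot\,;H_i)$. Go to Step 2.

**Proof of Theorem 2.1(iii):** Consider at most $A^n$ empirical means, each of $M$ independent variables in $[0,1]$. By Hoeffding's lemma, the expected maximum of their deviations is at most

$$\Delta=\sqrt{\log(2A^n)/(2M)}.$$

Maxima and averages do not enlarge uniform errors. Downward induction therefore gives, for $1\le i\le n$ and every $H_i$,

$$\mathbb E\max_{\alpha_1,\dots,\alpha_i}|\hat V_i-V_i|\le(n-i+1)\Delta\le n\Delta .$$

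With (8), the choice in Step 4 yields

$$\mathbb EV_i(\hat\alpha_1,\dots,\hat\alpha_i;H_i)\ge\mathbb EV_{i-1}(\hat\alpha_1,\dots,\hat\alpha_{i-1};H_{i-1})-2n\Delta .$$

Summing over $i$, the scenario is $\varepsilon$-safe with probability at least $V_0-2n^2\Delta\ge V_0-\varepsilon$. Now (9) gives (2).

The algorithm makes at most $2nM^n$ draws. For each draw and each of the $A^n$ command lists, $O(kT)$ steps suffice. Finally, $n=O(k/\varepsilon^2)$, $\log M=O(\log(2k/\varepsilon))$ and $\log A=O(k\log(2k/\varepsilon))$. □

This proof uses only that the sets $Y_t$ are compact, contain $0$, and allow the single-stage problems to be solved. It therefore applies to the finite unions $Y_t'$ as well.

### 4.2 Terminal Constraints

Now let the range be arbitrary, and let $G_t=\mathbb R^k$ for $t<T$. Put

$$L'=\frac{8N\lambda(\Theta+1)}\varepsilon,\qquad G'=\{z:\operatorname{dist}(z,G_T)\le\varepsilon/2\}.$$

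**Algorithm 4.2**

Step 1 *(Thinning):* Along the actual scenario, and along every scenario requested by Step 3, generate the indicators $I_{t,a}$ and the sets $Y_t'$ as in Subsection 3.2.

Step 2 *(Truncation):* Replace $Y_t'$ by $\{0\}$ from the first stage at which the accumulated range would exceed $L'$.

Step 3 *(Optimization):* Apply Algorithm 4.1 to the resulting instance for the enlarged process. Use the terminal set $G'$, the range bound $L'$ and the accuracy $\varepsilon'=\varepsilon/(4L')$.

**Proof of Theorem 2.1(ii):** By Proposition 3.4 and Markov's inequality, truncation occurs with probability at most $\varepsilon/4$. Take the policy of that proposition, and let it play $0$ after truncation. It reaches $G'$ with probability at least $1-Q_0(\pi^*)-\varepsilon/2$.

By Theorem 2.1(iii), Step 3 ends within distance $\varepsilon'L'=\varepsilon/4$ of $G'$ with probability at least $1-Q_0(\pi^*)-\varepsilon/2-\varepsilon'$. Such a scenario is $\varepsilon$-safe, which proves (2).

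The futures simulated to decide which types are open belong to the original process and need no indicators of their own. Hence one draw of the enlarged process costs at most $1+\lambda T$ original draws and $O(N\lambda T^2)$ steps. Step 3 needs $\exp((2k/\varepsilon')^{O(1)})$ such draws, independently of $T$. Each of its single-stage problems splits into at most $N$ original ones. Since $1/\varepsilon'=(2/\varepsilon)^{O(k^2)}$, the stated bounds follow. □

In the first two applications no hypothesis on turnover remains.

**Conclusion 4.3** *(budgets) Suppose $Y_t\subseteq\mathbb R_+^k$, where $0\in Y_t$ is not required, and let $b\in\mathbb R^k$ be positive. A policy $\hat\pi$ with*

$$\mathbb P_{\hat\pi}\big(z_T\not\le(1+\varepsilon)b\big)\le\inf_\pi\mathbb P_\pi\big(z_T\not\le b\big)+\varepsilon$$

*can be computed with $CT$ draws and $CT^2$ steps, where $C$ depends only on $k$ and $\varepsilon$.*

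**Proof:** Scale the accounts so that $b=(1,\dots,1)$. Choose as default $y_t^0$ a point of $Y_t$ with least coordinate sum. For $y\in Y_t$, nonnegativity gives $|y-y_t^0|\le\max\{|y|,|y_t^0|\}\le\|y\|_1$. So every scenario with $z_T\le b$ has turnover at most $k$ relative to the default. Apply Theorem 2.1(ii) with $L=k$ and accuracy $\varepsilon/k$. □

**Conclusion 4.4** *(optimal stopping) Let $Z_t=Z_t(\xi^t)\in[0,1]$ be rewards, each evaluated in one step. A randomized stopping time $\hat\tau$ with $\mathbb EZ_{\hat\tau}\ge\sup_\tau\mathbb EZ_\tau-\varepsilon$ can be computed with $CT$ draws and $CT^2$ steps, where $C=\exp((2/\varepsilon)^{O(1)})$.*

**Proof:** Take $k=2$ and $Y_t=\{(0,0),(1,Z_t)\}$. Add a stage with $Y_{T+1}=\{0\}$ that reveals an independent variable $\zeta$, uniform on $[0,1]$. The terminal set is $\{1\}\times[\zeta,\infty)$. Then $1-Q_1^*=\sup_\tau\mathbb EZ_\tau$.

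Apply Theorem 2.1(ii) with accuracy $\varepsilon/2$. Let $\hat\tau$ be the stage of the first nonzero move, or $T$ if there is none. An $\varepsilon/2$-safe scenario has exactly one nonzero move, and $Z_{\hat\tau}\ge\zeta-\varepsilon/2$. The probability of such a scenario is thus at most $\mathbb EZ_{\hat\tau}+\varepsilon/2$. By (2), it is at least $\sup_\tau\mathbb EZ_\tau-\varepsilon/2$. □

A bounded density removes the tolerance.

**Conclusion 4.5** *In Theorem 2.1(ii), suppose that $Y_T=\{0\}$ and $G_T=\{z:z\le g(\xi^T)\}$. If each component of $g$ has a conditional density given $\xi^{T-1}$ bounded by $\beta/L$, then*

$$Q_0(\hat\pi)\le Q_L^*+(1+k\beta)\varepsilon .$$

**Proof:** The vector $z_T$ is fixed before $\xi_T$ is observed. In a scenario that is $\varepsilon L$-safe but not $0$-safe, some $g_i$ lies in $[z_{T,i}-\varepsilon L,\,z_{T,i})$. This has probability at most $k\beta\varepsilon$. □

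## 5 Extension to Constraints in All Stages

Intermediate constraints may forbid deferring a move, so Proposition 3.4 no longer suffices. We use Proposition 3.2 instead and choose each revision stage by optimal stopping.

**Proof of Theorem 2.1(i):** A *schedule* $S$ is a list of at most $n$ pairs (stage, command) with increasing stages. Let $U(S,\xi)$ indicate that the corresponding price policy is $\varepsilon$-safe.

Suppose the last entry of $S$ is at stage $t$, with $t=0$ for the empty schedule. Let $V(S,\xi^t)$ be the largest conditional probability of $\varepsilon$-safety over all nonanticipative extensions of $S$. Proposition 3.2 gives $V(\emptyset)\ge1-Q_0(\pi^*)$. If $S$ has fewer than $n$ entries, dynamic programming gives

$$V(S,\xi^t)=\sup_\tau\mathbb E[Z_\tau\mid\xi^t]. \tag{10}$$

Here $\tau$ ranges over stopping times with values in $\{t+1,\dots,T+1\}$, and

$$Z_s=\max_\alpha V(S+(s,\alpha),\xi^s)\quad(s\le T),\qquad Z_{T+1}=U(S,\xi).$$

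Let $\theta=\varepsilon/(5n)$ and $M'=\lceil\theta^{-2}\log(2AT/\theta)\rceil$. We construct procedures $\Pi(S,\xi^t)$ that extend $S$ online. Their conditional probabilities $W(S,\xi^t)$ of $\varepsilon$-safety will satisfy

$$W(S,\xi^t)\ge V(S,\xi^t)-5j\theta, \tag{11}$$

where $j$ is the number of revisions left. For $j=0$ the procedure never revises, and (11) holds with equality.

Let $j\ge1$. At each stage $s$ with $t<s\le T$, and for each command $\alpha$, run $\Pi(S+(s,\alpha),\xi^s)$ on $M'$ independent draws. Record the frequency of $\varepsilon$-safe outcomes. Let $\hat Z_s$ be the largest frequency and $\hat\alpha_s$ a command attaining it, and put $\hat Z_{T+1}=Z_{T+1}$.

Append $(\hat Z_s,\hat\alpha_s)$ to the data process, and apply Conclusion 4.4 to $\hat Z$ with accuracy $\theta$. If this stops at $\hat\tau\le T$, issue $\hat\alpha_{\hat\tau}$ and continue with a fresh run of the corresponding procedure. Otherwise make no further revision.

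For the analysis, imagine the frequencies generated at all stages of the actual scenario, and condition on $\xi^t$. Let $E$ be their largest deviation from the probabilities $W(S+(s,\alpha),\xi^s)$. Hoeffding's inequality and a union bound give $\mathbb P(E>\theta)\le\theta$, so $\mathbb EE\le2\theta$. By the induction hypothesis, $\hat Z_s\ge Z_s-5(j-1)\theta-E$ for all $s$. With (10) we obtain

$$W(S,\xi^t)\ge\mathbb E\hat Z_{\hat\tau}-2\theta\ge\sup_\tau\mathbb E\hat Z_\tau-3\theta\ge V(S,\xi^t)-5j\theta .$$

This proves (11), and $\hat\pi=\Pi(\emptyset)$ satisfies (2).

A procedure with $j$ revisions left makes $\exp(\theta^{-O(1)})\,T$ draws of the appended process. Each draw requires at most $TAM'$ runs with $j-1$ revisions left. So each of the $n$ levels multiplies the effort by at most $\exp((2k/\varepsilon)^{O(1)})\,T^3$. A run with $j=0$ takes $O(kT)$ steps, and $n=O(k/\varepsilon^2)$. □

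**Remark 5.1** *(other objectives)* The algorithms use only that $U$ takes values in $[0,1]$ and can be evaluated. Replace it by a utility $u(z_1,\dots,z_T;\xi)\in[0,1]$ that is $\beta$-Lipschitz with respect to $\max_t|z_t|$ and is evaluated in $O(T)$ steps. The same proofs then give expected utility within $(1+\beta L)\varepsilon$ of the best policy of turnover at most $L$. For the bounds in (ii), $u$ must depend on the accounts through $z_T$ only. No concavity is needed.

**Remark 5.2** *(two restrictions that cannot be dropped)* Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, neither the tolerance nor the bound on $k$ can be removed. Both examples below have bounded range and polynomially solvable single-stage problems.

For the tolerance, take deterministic data with $k=1$, $Y_t=\{0,a_t\}$, $G_T=\{b\}$ and $L=\sum_ta_t$. A polynomial scheme guaranteeing $Q_0(\hat\pi)\le Q^*+1/3$ would decide SUBSET SUM.

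For the number of accounts, take a formula in $k$ variables with exactly three literals per clause. Let $T=2$, $Y_1=[0,1]^k$ and $Y_2=\{0\}$. The second stage reveals a random clause and a random one of its seven satisfying assignments. The set $G_2$ fixes the three coordinates accordingly.

If the formula is satisfiable, then $1-Q^*=1/7$. Suppose instead that no assignment satisfies more than a fraction $7/8+1/100$ of the clauses. Rounding $y_1$ shows that no policy is $1/100$-safe with probability above $0.127$, whereas $1/7-1/100>0.132$. Distinguishing the two cases is NP-hard [8]. Hence (2) with $\varepsilon=1/100$ cannot be achieved in time polynomial in $k$.

Two questions remain open. We do not know whether the exponent of $T$ in Theorem 2.1(i) can be made independent of $\varepsilon$, as it is in (ii) and (iii). Nor do we know whether a bound on the balances $|z_t|$ can replace the bound on turnover. Such a result would cover storage that is filled and emptied many times, for which the tolerance $\varepsilon L$ is too coarse.
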